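# Bootstrap Averaging Gains at Most a Factor of Three in the State Evolution of the Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized approximate message passing (GAMP) turns a penalized least-squares fit into an unbiased estimator. Takahashi found numerically that averaging this estimator over bootstrap samples lowers its variance. We determine how far the variance can be lowered. All results concern fixed points of the state evolution for i.i.d. Gaussian measurements, with any measurement ratio, any positive noise variance, and any signal distribution with a finite second moment. For the elastic net, no choice of i.i.d. resampling weights and regularization strength brings the variance below one third of that of optimally tuned GAMP without resampling. With $K$ bootstrap samples, the fraction is $(K+2)/(3K)$. Both constants are sharp, even when the $\ell_1$-ratio is tuned. Over all nonnegative convex penalties acting on blocks of coordinates, the supremum of the gain is exactly $2/\{3(1-2^{-1/3})\}=3.2315\ldots$

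## I. Introduction

Let $\mathbf y=X\mathbf w_0+\boldsymbol\epsilon$, where $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, $\boldsymbol\epsilon\sim\mathcal N(0,\Delta I_M)$, and $M/N\to\alpha\in(0,\infty)$. In this limit, GAMP [2], [3] produces a statistic that behaves like $\mathbf w_0$ plus white Gaussian noise. The variance of this noise governs the power of tests based on the statistic.

Takahashi [1] proposed to reduce the variance by averaging the statistic over bootstrap samples. He analyzed the average through the state evolution (SE) of approximate message passing with resampling (AMPR) [4]. He showed that the optimized variance $\hat\sigma^2$ never exceeds the variance $\hat s_\star^2$ of the tuned elastic net, and computed the ratio numerically for Gauss–Bernoulli signals. The gain was largest for the LASSO and small once the $\ell_1$-ratio was tuned. This leaves open how small the ratio can be for other signals, and whether it is bounded away from zero at all.

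The closest later work is that of Koriyama et al. [5]. They prove asymptotic risk formulas for subsampled convex estimators and observe numerically that subsampling can outperform optimal regularization. For ridge regression, subsampling is equivalent to changing the regularization strength [6], so it gains nothing over tuning.

Celentano and Montanari [7] give a lower bound that is common to a large class of symmetric convex penalties. A bound of that kind cannot settle our question. As Section V-A shows, the best convex penalty can be better than every bootstrap-averaged elastic net by an unbounded factor.

We instead compare the bootstrap average directly with a full-data fit that uses the same penalty. For SE fixed points with $\Delta>0$ and a signal of finite second moment, we obtain the following results.

- For the elastic net, $\hat\sigma^2\ge\hat s_\star^2/3$. An average of $K$ replicates has variance at least $\frac{K+2}{3K}\hat s_\star^2$. If $\alpha>1$, the same bounds hold for every separable nonnegative convex penalty (Section IV-B).
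- The Poisson bootstrap approaches these bounds for every $\ell_1$-ratio in $(0,1]$, even against an elastic net with both parameters tuned (Section V-A).
- For every nonnegative convex penalty on blocks of any size, $\hat\sigma^2\ge\hat s_\star^2/C_\star$, where
$$C_\star=\frac{2}{3(1-2^{-1/3})}=3.2315\ldots$$
This constant is also sharp (Sections IV-A and V-B).

### A. Notation

The signal consists of i.i.d. blocks of size $n$, each distributed as $w_0\sim q_0$ with $\mathbb E|w_0|^2<\infty$. A *penalty* is a proper closed convex function $J:\mathbb R^n\to[0,\infty]$, applied to each block. It is separable if $n=1$. The elastic net is $J(w)=\gamma|w|+(1-\gamma)w^2/2$ with $\gamma\in[0,1]$.

We write $P_\theta$ for the proximal map of $\theta J$. This map is 1-Lipschitz, and its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$.

The variables $Z,\xi,\eta\sim\mathcal N(0,I_n)$ are independent of each other and of $w_0$. The standard normal density is $\varphi$. For random vectors in $\mathbb R^n$, we put $\langle f,g\rangle=n^{-1}\mathbb E[f^\top g]$ and $\|f\|^2=\langle f,f\rangle$.

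For a function $f$ of $(w_0,Z)$, we denote by $f_k$ its Hermite component of degree $k$ in $Z$. Thus $f_0=\mathbb E[f\mid w_0]$ and $\langle f,g\rangle=\sum_{k\ge0}\langle f_k,g_k\rangle$. Throughout, $\Delta>0$.

## II. Background on AMPR

### A. SE of GAMP and AMPR

For $s,\theta>0$, define
$$h_{s,\theta}=P_\theta(w_0+sZ)-w_0,\qquad d_{s,\theta}=\langle Z,h_{s,\theta}\rangle/s .$$
By Stein's lemma, $d_{s,\theta}$ is the mean divergence of $P_\theta$ per coordinate. A *GAMP fixed point* is a pair $(s,\theta)$ with
$$\alpha s^2=\Delta+\|h_{s,\theta}\|^2,\qquad d_{s,\theta}<\alpha. \tag{1}$$
Its unbiased estimator has variance $s^2$. The inequality in (1) says that its regularization strength $\lambda=\theta(\alpha-d_{s,\theta})$ is positive. We let $\hat s_\star^2$ be the infimum of $s^2$ over the GAMP fixed points of the given penalty.

A replicate multiplies the squared residuals by i.i.d. copies of a weight $\omega\ge0$ with $0<\mathbb E\omega^2<\infty$. In the *Poisson bootstrap* of [1], $\mu_B\omega\sim\mathrm{Poisson}(\mu_B)$. Bernoulli weights describe subsampling.

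Given $\lambda,\hat Q,\hat\chi>0$ and $\hat v\ge0$, put
$$\hat\sigma^2=\frac{\hat\chi}{\hat Q^2},\qquad \tau^2=\frac{\hat\chi+\hat v}{\hat Q^2},\qquad \theta=\frac\lambda{\hat Q},\qquad \chi=\frac{d_{\tau,\theta}}{\hat Q},$$
$$\hat w=P_\theta\big(w_0+\hat\sigma\xi+\sqrt{\tau^2-\hat\sigma^2}\,\eta\big),$$
$$\mathcal E=\|\mathbb E_\eta\hat w-w_0\|^2,\qquad v=\|\hat w-\mathbb E_\eta\hat w\|^2,\qquad f^{(j)}=\mathbb E\Big[\Big(\frac{\omega}{1+\omega\chi}\Big)^j\Big].$$
An *AMPR fixed point* is a solution of
$$\begin{aligned}\hat Q&=\alpha f^{(1)},\\ \hat\chi&=\alpha (f^{(1)})^2(\mathcal E+\Delta),\\ \hat v&=\alpha f^{(2)}v+\alpha\big(f^{(2)}-(f^{(1)})^2\big)(\mathcal E+\Delta).\end{aligned}\tag{2}$$
Algorithm 2 of [1] prints $\mathcal E$ for $\mathcal E+\Delta$ in the last equation. We use the form that agrees with Algorithm 1 and Proposition 4 of that paper.

The unbiased estimator of one replicate has variance $\tau^2$, and the infinite bootstrap average has variance $\hat\sigma^2$. Independent replicates share $\xi$ and have independent copies of $\eta$. Hence the average of $K$ replicates has variance
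$$\hat\sigma_K^2=(1-1/K)\hat\sigma^2+\tau^2/K. \tag{3}$$

As in [1], we take these equations as the object of study. For the relation of SE to finite systems, see [3], [5] and, for nonseparable denoisers, [8]. Our proofs do not use those convergence theorems.

### B. Reduced equations

The weights matter only through an effective measurement ratio $\alpha_B$.

**Proposition 1 (Reduced SE).** *At an AMPR fixed point, let $e=h_{\tau,\theta}$ and $d=d_{\tau,\theta}$. There is $\alpha_B$ such that*
$$\alpha_B\tau^2=\Delta+\|e\|^2,\qquad d<\alpha_B\le\alpha, \tag{4}$$
$$\alpha\hat\sigma^2=\Delta+\sum_{k\ge0}(\hat\sigma/\tau)^{2k}\|e_k\|^2. \tag{5}$$
*Conversely, every $(\tau,\theta)$ satisfying (4) with $0<d<\alpha_B<\alpha$ arises from a fixed point of the Poisson bootstrap for some $\mu_B,\lambda\in(0,\infty)$.*

*Proof.* Put $\alpha_B=\alpha(f^{(1)})^2/f^{(2)}\le\alpha$. Since $\mathcal E+v=\|e\|^2$, the last two equations of (2) are equivalent to $\alpha\hat\sigma^2=\Delta+\mathcal E$ and the equality in (4). Averaging over $\eta$ multiplies the Hermite component of degree $k$ by $(\hat\sigma/\tau)^k$, which gives (5). Finally, $d=\alpha\chi f^{(1)}<\alpha_B$ because
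$$f^{(1)}-\chi f^{(2)}=\mathbb E[\omega/(1+\omega\chi)^2]>0 .$$

For the converse, let $U=\omega\chi/(1+\omega\chi)$, and define $\mu_0$ by $\alpha(1-\exp(-\mu_0))=d$. For each $\mu_B>\mu_0$, the equation $\alpha\mathbb EU=d$ has a unique solution $\chi$, which is continuous in $\mu_B$.

As $\mu_B\downarrow\mu_0$, we have $\chi\to\infty$, so $U$ approaches an indicator and $\alpha(\mathbb EU)^2/\mathbb EU^2\to d$. As $\mu_B\to\infty$, $U$ approaches a constant and this quantity tends to $\alpha$. It therefore equals $\alpha_B$ for some $\mu_B$.

Equation (5) has a root $\hat\sigma\in(0,\tau)$ by the intermediate value theorem. Now set $\hat Q=d/\chi$, $\lambda=\theta\hat Q$, $\hat\chi=\hat Q^2\hat\sigma^2$, and $\hat v=\hat Q^2(\tau^2-\hat\sigma^2)$. ∎

## III. Comparison with the Full Data

Fix an AMPR fixed point. Divide $w_0$ and $\sqrt\Delta$ by $\tau$, and replace $J$ by $\theta J(\tau\,\cdot)/\tau^2$. This preserves all variance ratios, so the proofs in Sections III and IV assume $\tau=\theta=1$. Then $Z-e\in\partial J(w_0+e)$. Define
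$$\Gamma=\Delta+\|e_0\|^2,\qquad G=d-\sum_{k\ge1}\|e_k\|^2 .$$
The Gaussian Poincaré inequality and $(\nabla e)^2\preceq\nabla e$ give $G\ge0$. Together with (4) and (5), this yields
$$0\le G<\Gamma\le\hat\sigma^2\big(\alpha-\|e_1\|^2\big). \tag{6}$$

Suppose that a GAMP fixed point has variance $s^2$ and error $h$. By (1) and (6), for any $c_0\ge1$ and $c_1\ge0$,
$$\|h\|^2\le c_0\|e_0\|^2+c_1G+s^2\|e_1\|^2\quad\Longrightarrow\quad s^2\le(c_0+c_1)\hat\sigma^2. \tag{7}$$
Indeed, the premise gives $s^2(\alpha-\|e_1\|^2)\le(c_0+c_1)\Gamma$.

We first choose the GAMP fixed point. The use of a convex problem in $L^2$ to produce SE fixed points follows [9], [10].

**Proposition 2 (A comparable fixed point).** *There is a GAMP fixed point $(s,\theta')$ with $s\le1$ whose error $h=h_{s,\theta'}$ satisfies*
$$\langle h-e,\,h-se\rangle\le0. \tag{8}$$

*Proof.* If $\alpha_B=\alpha$, take $s=\theta'=1$. Suppose $\alpha_B<\alpha$. On square-integrable functions of $(w_0,Z)$, consider the closed convex functionals
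$$\mathcal J(h)=n^{-1}\mathbb EJ(w_0+h),\qquad L_\beta(h)=\sqrt{\beta(\Delta+\|h\|^2)}-\langle Z,h\rangle .$$
The definition of the proximal map gives $\mathcal J(e)<\infty$. By (4), the gradient of $L_{\alpha_B}$ at $e$ is $e-Z$. Hence $e$ minimizes $L_{\alpha_B}+\mathcal J$. Put $\ell=L_{\alpha_B}(e)=\alpha_B-d>0$.

Let $\Psi(u)=\int_0^u\min(1,t_+/\ell)\,dt$. This function is convex and nondecreasing, and $\Psi(u)\ge u-\ell/2$. Therefore
$$\Psi(L_\alpha(h))+\mathcal J(h)\ge \ell/2+\mathcal J(e)+(\sqrt\alpha-\sqrt{\alpha_B})\|h\| .$$
The left side is closed, convex, and coercive, so it has a minimizer $h$.

Put $s^2=(\Delta+\|h\|^2)/\alpha$ and $p=\Psi'(L_\alpha(h))\in[0,1]$. Optimality means that $p(Z-h/s)\in\partial\mathcal J(h)$. The subgradient inequalities at $e$ and $h$ give
$$\langle Z-e,h-e\rangle\le\mathcal J(h)-\mathcal J(e)\le p\,\langle Z-h/s,h-e\rangle. \tag{9}$$
If $p<1$, then $L_{\alpha_B}(h)\le L_\alpha(h)<\ell$, and the optimality of $e$ forces $\mathcal J(h)>\mathcal J(e)$. In every case, then, $p>0$ and (9) remains true with $p$ replaced by 1. This proves (8).

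The optimality condition also gives $h=h_{s,s/p}$. Since $p>0$, we have $0<L_\alpha(h)=s(\alpha-d_{s,s/p})$. Thus (1) holds.

Finally, for $x=h/s$,
$$2\langle x-e,sx-e\rangle=(1+s)\|x-e\|^2+(s-1)\big(\|x\|^2-\|e\|^2\big). \tag{10}$$
If $s>1$, then (8) and (10) give $\|x\|\le\|e\|$. This implies $\alpha=\Delta/s^2+\|x\|^2<\alpha_B$, a contradiction. ∎

The next inequality is the main estimate. It combines valid inequalities with nonnegative multipliers, in the manner of performance estimation [11].

**Proposition 3 (Risk comparison).** *Let $0<s\le1$ and $\theta'>0$, and suppose that $h=h_{s,\theta'}$ satisfies (8). For $a\ge7/3$, put*
$$c_1=2s^2+as(1-s),\qquad \Lambda=\|h_0\|^2-a\langle h_0-e_0,\,h_0-se_0\rangle .$$
*Then*
$$\|h\|^2\le\Lambda+c_1G+s^2\|e_1\|^2. \tag{11}$$

*Proof.* Put $x=h/s$ and $\kappa=4s^2/(3c_1)\in(0,2/3]$. For fixed $w_0$, both $g=Z-x$ and $e$ are Lipschitz functions of $Z$ with positive semidefinite Jacobians. Let $Z_\rho$ be a standard Gaussian vector with correlation $\rho\in(0,1)$ to $Z$. Differentiating the Hermite expansions gives
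$$\sum_{k\ge1}k\rho^{k-1}\langle g_k,e_k\rangle=n^{-1}\mathbb E\operatorname{tr}\big[\nabla g(Z)\nabla e(Z_\rho)\big]\ge0 .$$
Integrating over $\rho\in[\kappa,1]$ and using $\langle Z,e\rangle=d$, we obtain
$$d\ge\sum_{k\ge1}\frac{1-\kappa^k}{1-\kappa}\langle x_k,e_k\rangle .$$

Let $m_1=0$ and $m_k=(c_1/s^2)(\kappa+\dots+\kappa^{k-1})$ for $k\ge2$. Our choice of $\kappa$ gives $4/3\le m_k\le4$ for $k\ge2$. The last inequality becomes
$$c_1G\ge\sum_{k\ge1}\Big[(c_1+s^2m_k)\langle x_k,e_k\rangle-c_1\|e_k\|^2\Big].$$
Using (8) and collecting terms of each degree,
$$\begin{aligned}\|h\|^2-c_1G&\le\|h\|^2-a\langle h-e,h-se\rangle-c_1G\\ &\le\Lambda+s^2\sum_{k\ge1}\Big[\|e_k\|^2-(a-1)\|x_k-e_k\|^2-m_k\langle x_k,e_k\rangle\Big].\end{aligned}$$

The bracket for $k=1$ is at most $\|e_1\|^2$. For $k\ge2$, put $u=x_k-e_k$. Since $a-1\ge4/3$, the bracket is at most
$$(1-m_k)\|e_k\|^2-m_k\langle u,e_k\rangle-\tfrac43\|u\|^2\le\frac{(3m_k-4)(m_k-4)}{16}\|e_k\|^2\le0 .$$
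This proves (11). ∎

Completing the square in $h_0$ shows that
$$\Lambda\le c_0\|e_0\|^2,\qquad c_0=\max_{u\in\mathbb R}\big[u^2-a(u-1)(u-s)\big]\ge1. \tag{12}$$

## IV. Limits of Variance Reduction

### A. Convex penalties

**Proposition 4 (Universal lower bound).** *For every block size, penalty, and weight distribution, every AMPR fixed point satisfies $\hat s_\star^2\le\tau^2$ and $\hat s_\star^2\le C_\star\hat\sigma^2$.*

*Proof.* Take the GAMP fixed point of Proposition 2. The first claim follows from $s\le1$.

Let $r=2^{-1/3}$ and $a=4r/(2r-1)>7/3$. The coefficients in (11) and (12) satisfy
$$c_0+c_1=\max_u\big[au-(a-1)u^2+asu-(a-2)s^2\big].$$
As a function of $s\in\mathbb R$, the bracket is largest at $s=au/(2a-4)=ru$. Maximizing next over $u$ and using $2r^3=1$, we get
$$c_0+c_1\le\frac{a^2}{4a-4-2ar}=\frac{4r^2}{6r^2-3}=\frac{2}{3(1-r)}=C_\star .$$
Now apply (7). ∎

### B. The elastic net

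To lower the constant to 3, we improve (12). In one dimension, the bias $h_0$ cannot grow quickly as the noise level decreases.

**Proposition 5 (Growth of the bias).** *Let $e:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Let $h_s(z)$ be the unique solution of*
$$h=e\big(z-(s^{-1}-1)h\big). \tag{13}$$
*Put $G_e=\mathbb Ee'(Z)-\operatorname{Var}e(Z)$ and $H(s)=(1-s)(6-s)/3$. For $3/4\le s\le1$,*
$$(\mathbb Eh_s(Z))^2\le(\mathbb Ee(Z))^2+H(s)\,G_e .$$

*Proof.* Changing $e$ by at most $\delta$ in the uniform norm changes $h_s$ by at most $\delta$. Also $\mathbb Ee'=\mathbb E[Ze]$. By mollification, we may therefore assume that $e$ is smooth.

Put $x=h_s/s$. Equation (13) implies
$$|h_s|\le|e|\le|x|,\qquad 0\le x'\le1,\qquad \partial_sh_s=xx', \tag{14}$$
where $x'=\partial_zx$. Write
$$m=\mathbb Ex,\qquad p=\mathbb Ex',\qquad V=\operatorname{Var}x,\qquad V_1=\operatorname{Var}e,$$
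and let $y(s)=(\mathbb Eh_s)^2-(\mathbb Ee)^2$. Then
$$\frac{dy}{ds}=2s\big(pm^2+m\operatorname{Cov}(x,x')\big),\qquad \operatorname{Cov}(x,x')^2\le Vp(1-p). \tag{15}$$

The Hermite expansion gives
$$V\le p^2+\tfrac12\big(\mathbb E[x'^2]-p^2\big)\le p(1+p)/2 .$$
Let $D$ be the inverse of $p\mapsto p(1+p)/2$ on $[0,1]$. It is increasing and concave, with $D(0)=0$. Thus $D(V)\le p$, and likewise $D(V_1)\le\mathbb Ee'$. In particular,
$$V_1\big(1-D(V_1)\big)=\big(1+D(V_1)\big)\big(D(V_1)-V_1\big)\le2G_e .$$

Consider $s\in[3/4,1]$ with $y(s)\ge0$. The first part of (14) gives
$$s^2V\le V_1,\qquad V_1-V\le m^2-(\mathbb Ee)^2=(1-s^2)m^2+y\le\tfrac7{16}m^2+y .$$
Concavity and $D(0)=0$ give $V(D(V_1)-D(V))\le D(V)(V_1-V)_+$. Hence
$$\begin{aligned}V(1-p)&\le V\big(1-D(V_1)\big)+V\big(D(V_1)-D(V)\big)\\&\le 2G_e/s^2+\tfrac7{16}pm^2+y .\end{aligned}$$
By the arithmetic–geometric mean inequality,
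$$2|m\operatorname{Cov}(x,x')|\le\tfrac74pm^2+\tfrac47V(1-p)\le2pm^2+\tfrac47\big(2G_e/s^2+y\big).$$
Substituting in (15), we find that
$$-\frac{dy}{ds}\le\frac47\Big(\frac{2G_e}s+y\Big)\qquad\text{wherever }y\ge0 .$$

On the other hand,
$$-H'(s)=\frac{7-2s}3\ge\frac47\Big(\frac2s+H(s)\Big)\qquad\text{on }[3/4,1].$$
The left side is affine and the right side is convex, so it suffices to check the endpoints. There the inequality reads $154/84\ge149/84$ and $5/3\ge8/7$.

Thus $q=y-HG_e$ satisfies $q(1)=0$, and $-q'\le\frac47q$ wherever $q>0$. Grönwall's inequality gives $q\le0$. ∎

**Proposition 6 (Factor of three).** *Suppose that $J$ is an elastic net, or that $J$ is separable and $\alpha>1$. For every weight distribution, every AMPR fixed point satisfies*
$$\hat\sigma^2\ge\frac13\,\hat s_\star^2,\qquad \hat\sigma_K^2\ge\frac{K+2}{3K}\,\hat s_\star^2\quad(K\ge1).$$

*Proof.* Write $h_s=h_{s,s}$ and $x=h_s/s$. Since $Z-x\in\partial J(w_0+h_s)$, the function $h_s$ solves (13) for each $w_0$. Monotonicity of $\partial J$ gives (8).

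The continuous function $\Delta+\|h_s\|^2-\alpha s^2$ is positive for small $s$ and nonpositive at $s=1$. It therefore has a root in $(0,1]$.

*The root is a GAMP fixed point.* We must check that $d_{s,s}<\alpha$. This is immediate if $\alpha>1$.

For the elastic net, the normalized penalty is $\ell_1|w|+\ell_2w^2/2$ with $\ell_1,\ell_2\ge0$. Define
$$A(s)=\mathbb E[h_s(Z-x)]=s\,d_{s,s}-\|h_s\|^2/s .$$
The integrand is locally Lipschitz in $s$, with an integrable constant. The identity $\partial_sh_s=xx'$ holds away from the two kinks of the denoiser, so
$$A'(s)=\mathbb E[xx'(Z-x)]+\mathbb E[x^2(1-x')]\ge\mathbb E[xx'(Z-x)] .$$
With $Y=w_0+sZ$, we have $x'=\mathbf 1\{|Y|>s\ell_1\}/(1+s\ell_2)$. Moreover,
$$\mathbb E\big[x(Z-x);\,|Y|\le s\ell_1\big]=-s^{-2}\,\mathbb E\big[w_0Y;\,|Y|\le s\ell_1\big]\le0 ,$$
as one sees by comparing the conditional densities of $Y$ at opposite points. It follows that $A'(s)\ge A(s)/\{s(1+s\ell_2)\}$.

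Thus $A$ cannot decrease once it is positive. By (4), $A(1)=d-\|e\|^2<\Delta$, so $A(s)<\Delta$ for all $s\le1$. At the root,
$$s^2d_{s,s}=sA(s)+\|h_s\|^2<\Delta+\|h_s\|^2=\alpha s^2 .$$

*The root satisfies $s^2\le3\hat\sigma^2$.* Apply Proposition 3 to $h=h_s$ with $a=7/3$, so that $c_1=s(7-s)/3=2-H(s)$.

If $s\le3/4$, use (12). Here $c_0=1+(7s-1)^2/48$, and
$$c_0+c_1=1+\frac{33s^2+98s+1}{48}<3 .$$

If $s\ge3/4$, condition on $w_0$ and consider the integrand of $\Lambda$,
$$h_0^2-\tfrac73(h_0-e_0)(h_0-se_0),$$
where $h_0$ and $e_0$ are the conditional means. If the product is nonnegative, Proposition 5 bounds the integrand by $e_0^2+H(s)G_e$. Otherwise $h_0=ue_0$ with $s<u<1$. Then $\frac73(u-s)\le1+u$, so the integrand equals
$$e_0^2\big[u^2+\tfrac73(1-u)(u-s)\big]\le e_0^2 .$$
The mean of $G_e\ge0$ over $w_0$ is $G$. Hence $\Lambda\le\|e_0\|^2+H(s)G$, and (11) becomes
$$\|h\|^2\le\|e_0\|^2+2G+s^2\|e_1\|^2 .$$

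In both ranges of $s$, (7) gives $\hat s_\star^2\le s^2\le3\hat\sigma^2$. The bound for $K$ replicates follows from (3) and $s\le\tau$. ∎

Proposition 6 keeps the $\ell_1$-ratio fixed. It therefore remains valid when that ratio is optimized on both sides.

## V. Extremal Examples

### A. Approaching the factor of three

Let $\hat s_{\rm EN}^2$ be the infimum of $\hat s_\star^2$ over all $\ell_1$-ratios in $[0,1]$.

**Proposition 7 (Sharpness for the elastic net).** *Fix $\gamma\in(0,1]$. There is a sequence of problems $(q_0,\alpha,\Delta)$, with $q_0$ symmetric and supported on four points, and of Poisson bootstrap fixed points with $\ell_1$-ratio $\gamma$, such that*
$$\frac{\hat\sigma^2}{\hat s_{\rm EN}^2}\to\frac13,\qquad\frac{\hat\sigma_K^2}{\hat s_{\rm EN}^2}\to\frac{K+2}{3K}\quad\text{for every }K .$$

*Proof.* Let $\operatorname{clip}_t$ be the projection onto $[-t,t]$. Every elastic net denoiser has the form $y-\psi(y)$, where
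$$\psi(y)=(1-b)y+b\operatorname{clip}_t(y),\qquad b=\frac1{1+\theta(1-\gamma)},\qquad t=\theta\gamma .$$
A change of units rescales $t$ and preserves $b$. So any pair with $b\in(0,1)$ and $t>0$ can be realized with a prescribed $\gamma\in(0,1)$, without affecting variance ratios. For $Y=w_0+sZ$, Stein's lemma gives
$$\|Y-\psi(Y)-w_0\|^2=s^2+\mathbb E\psi(Y)^2-2s^2\,\mathbb E\psi'(Y). \tag{16}$$

*The bootstrap fixed point.* Let $m\to\infty$, and let $q_0$ be uniform on $\{\pm m,\pm\exp(m^2)\}$. Take $\tau=1$ and $t=\varphi(m)/m$. Put $\varepsilon=\mathbb E\psi'(w_0+Z)$.

Convexity of $\varphi$ on $[1,\infty)$ and the bound $\varphi\le0.4$ give
$$t\varphi(m)\le\mathbb P(|w_0+Z|\le t)\le0.8\,t .$$
Take $b=1$ if $\gamma=1$, and otherwise take $b<1$ sufficiently close to 1. Then
$$\varphi(m)^2/m\le\varepsilon\le t,\qquad 0<\mathbb E\psi(w_0+Z)^2\le2t^2\le2\varepsilon/m .$$

Set $\Delta=\varepsilon$ and $\alpha=1+\varepsilon$. We have $d=1-\varepsilon$, and (16) gives $\alpha_B=1-\varepsilon+\mathbb E\psi^2\in(d,\alpha)$. Proposition 1 therefore supplies a Poisson bootstrap fixed point.

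Let $\bar\psi$ be the average of $\psi$ over the bootstrap noise $\eta$. Its mean derivative is $\varepsilon$, and its mean square is at most $\mathbb E\psi^2$. Apply (16) to $\bar\psi$ in the equation $\alpha\hat\sigma^2=\Delta+\mathcal E$. The result is
$$3\varepsilon\hat\sigma^2=\varepsilon+\mathbb E\bar\psi^2\le\varepsilon(1+2/m). \tag{17}$$

*Elastic nets without resampling.* Fix $s_0<1$. Suppose that some denoiser, now with arbitrary $b\in(0,1]$ and $t\ge0$, has a GAMP fixed point with $s\le s_0$. By (1) and (16),
$$\varepsilon(s^2-1)=\mathbb E\psi(Y)^2-2s^2\mathbb E\psi'(Y). \tag{18}$$
Note that $\mathbb EY^2\ge\frac12\exp(2m^2)$. If $b\le1/2$, the right side of (18) is at least $\frac14\mathbb EY^2-2>0$, which is impossible. So $b>1/2$.

The two terms of $\psi$ have the same sign, and $\mathbb P(|Y|\ge m)\ge1/2$. The right side of (18) is therefore at least
$$\big[(1-b)^2\mathbb EY^2-2(1-b)\big]+b\big[\tfrac14\min(t,m)^2-2s^2\mathbb P(|Y|\le t)\big].$$
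The first bracket is at least $-2\exp(-2m^2)$. The second is positive for $t\ge3$. For $t\le3$, put $\delta=\varphi((m-3)/s_0)$. Then $s^2\mathbb P(|Y|\le t)\le2t\delta$, so the second bracket is at least $t^2/4-4t\delta\ge-16\delta^2$.

Both $\exp(-2m^2)$ and $\delta^2$ are $o(\varepsilon)$, and neither depends on $(b,t,s)$. This contradicts (18) for large $m$. Hence $\liminf\hat s_{\rm EN}^2\ge1$.

Together with (17) and (3), this gives the upper limits in the statement. Proposition 6 gives the lower limits. ∎

This example also separates Proposition 6 from lower bounds common to all convex penalties. The choice $\psi=(\sqrt\varepsilon/m)\operatorname{clip}_{2m}$ corresponds to a Huber penalty. For $s\le1$, it has $\mathbb E\psi^2\le4\varepsilon$ and $\mathbb E\psi'\ge\sqrt\varepsilon/(4m)$. By (16) and $\alpha>1$, it has a GAMP fixed point with $s^2\le10m\sqrt\varepsilon\to0$. In the same units, every bootstrap-averaged elastic net has variance at least $1/3-o(1)$.

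### B. Exceeding three with a nonseparable penalty

**Proposition 8 (Sharpness of $C_\star$).** *The supremum of $\hat s_\star^2/\hat\sigma^2$ over block sizes, penalties, problems $(q_0,\alpha,\Delta)$, and Poisson bootstrap fixed points equals $C_\star$.*

*Proof.* Proposition 4 gives the upper bound. Let $r=2^{-1/3}$, $u^\circ=\frac23(1+r)$, and $s^\circ=ru^\circ$. These numbers satisfy
$$s^\circ<1<u^\circ,\qquad (u^\circ)^2-u^\circ s^\circ+(s^\circ)^2=u^\circ,\qquad (u^\circ)^2+2(s^\circ)^2=C_\star .$$
Put $(u,s)=\vartheta(u^\circ,s^\circ)$, with $\vartheta<1$ close to 1. Then $0<u(u-1)<s(u-s)$, so we can choose $b$ with
$$u(u-1)/s<b<u-s .$$

For small $\varepsilon>0$, define three points of $\mathbb R^3$:
$$\zeta=(0,1,1),\qquad p=(\sqrt\varepsilon,\,1-\varepsilon,\,0),\qquad p'=(u\sqrt\varepsilon,\,s,\,b\varepsilon).$$
Let $S$ be the convex hull of $p$, $p'$, and their images under sign changes of the last two coordinates. We have
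$$(\zeta-p)^\top(p'-p)=\varepsilon\,[b-(u-s)+\varepsilon]<0,$$
$$(s\zeta-p')^\top(p-p')=\varepsilon\,[u(u-1)-sb+b^2\varepsilon]<0 .$$
The last two coordinates of $\zeta-p$ and of $s\zeta-p'$ are nonnegative. Hence the projections of $\zeta$ and $s\zeta$ onto $S$ are $p$ and $p'$, respectively.

Take $n=2j+1$ and $w_0=0$. Let $J$ be zero on the convex set
$$\big\{(z^{(0)},z^{(1)},z^{(2)})\in\mathbb R\times\mathbb R^j\times\mathbb R^j:\ (z^{(0)},|z^{(1)}|,|z^{(2)}|)/\sqrt j\in S\big\}$$
and infinite outside it. The map $P_\theta$ does not depend on $\theta$. It preserves the directions of $z^{(1)}$ and $z^{(2)}$ and projects the displayed triple onto $S$.

Put $e=h_{1,1}$ and $h=h_{s,1}$. Projections are 1-Lipschitz, so the law of large numbers gives
$$e=\big(\sqrt{j\varepsilon},\,(1-\varepsilon)Z^{(1)},\,0\big)+o(1),\qquad h=\big(u\sqrt{j\varepsilon},\,sZ^{(1)},\,b\varepsilon Z^{(2)}\big)+o(1)$$
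in the norm $\|\cdot\|$ as $j\to\infty$.

Set $\Delta=\varepsilon^2/2$, $\alpha_B=\Delta+\|e\|^2$, and $\alpha=(\Delta+\|h\|^2)/s^2$. Then
$$2d\to1-\varepsilon,\qquad 2\alpha_B\to1-\varepsilon+2\varepsilon^2,$$
$$2d_{s,1}\to1+\frac{b\varepsilon}s,\qquad 2\alpha\to1+\frac{u^2\varepsilon+(1+b^2)\varepsilon^2}{s^2}.$$
Since $sb<u^2$, the pair $(s,1)$ is a GAMP fixed point for large $j$.

No other variance solves (1). Indeed, $Z-h_{t,1}/t\in\partial J(h_{t,1})$ for every $t>0$. Monotonicity of $\partial J$ and the identity (10), applied to two values of $t$, show that $\|h_{t,1}\|/t$ is nonincreasing. Thus $(\Delta+\|h_{t,1}\|^2)/t^2$ is strictly decreasing, and $\hat s_\star=s$.

For large $j$ we also have $0<d<\alpha_B<\alpha$. Proposition 1 gives a Poisson bootstrap fixed point with $\tau=1$. Moreover,
$$2\|e_0\|^2\to\varepsilon,\qquad 2\|e_1\|^2\to(1-\varepsilon)^2,\qquad \sum_{k\ge2}\|e_k\|^2\to0 .$$
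Equation (5) now yields
$$\lim_{j\to\infty}\hat\sigma^2=\frac{\varepsilon+\varepsilon^2}{(u^2/s^2+2)\varepsilon+O(\varepsilon^2)} .$$
Letting $\varepsilon\to0$, the ratio $\hat s_\star^2/\hat\sigma^2$ tends to $u^2+2s^2=\vartheta^2C_\star$. Finally, let $\vartheta\to1$. ∎

## VI. Summary and Discussion

We have determined the largest variance reduction that the SE of bootstrap averaging allows over a tuned fit with the same penalty. The factor is 3 for the elastic net and $C_\star$ for general convex block penalties. Since $\alpha\hat\sigma^2=\Delta+\mathcal E$, the same factors apply to the prediction error. In particular, bootstrap averaging cannot change whether the optimized variance vanishes as $\Delta\to0$, nor the order at which it vanishes.

The examples bear on two observations of [1]. First, the small gain found there after tuning the $\ell_1$-ratio does not hold for all signals, since Proposition 7 approaches the full factor of three. Second, both constructions have $\alpha_B-d$ negligible compared with $\alpha-d$. The boundary $\alpha_B=d$ is the interpolation limit $\lambda\to0$ in the proof of Proposition 1. The extremal gains are thus approached near the ensembles of interpolators that appear in the phase diagrams of [1].

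Some cases remain open. For separable penalties other than the elastic net with $\alpha\le1$, we have proved only the bound $C_\star$. The example of Proposition 7 has $\alpha$ close to 1 and very weak noise, and we have not determined the best constant within the Gauss–Bernoulli family. All our replicates share one penalty, one regularization strength, and one weight distribution, so mixtures of differently tuned replicates are not covered.
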